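# What Are Counterfactual Views Worth? Minimax Rates for Multi-View Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations made before and after an intervention identify latent causal variables under nonlinear mixing. We determine how accurately these variables can be learnt from finitely many such pairs, allowing the exogenous variables to drift between the two views. Suppose there are $n$ latents, the mixing and mechanisms have $\beta$ derivatives, the drift has size $\sigma$, and we see $N$ pairs per intervention. We prove that, for every causal graph, the minimax squared error for the $i$th variable is of exact order

$$N^{-2\beta/n}+(\sigma^2/N)^{2\beta/(2\beta+n)}+N^{-2\beta/(2\beta+\Delta_i)}.$$

Here $\Delta_i$ is the largest in-degree among node $i$ and its ancestors, and the last term is absent for roots. A single estimator attains these rates and also recovers the graph. Exact pairs are therefore as good as ground-truth labels for a non-root variable if and only if $n\ge 2\beta+\Delta_i$. Whenever the drift tends to zero, pairs outperform any fixed collection of smooth unpaired environments.

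## 1 Introduction

Causal representation learning (CRL) seeks the latent causal variables and the graph behind nonlinearly mixed observations. The thesis of von Kügelgen (2024) arranges several routes to this goal along the ladder of causation. Its Chapter 4 shows that *counterfactual* pairs of views identify an invariant block of content variables. Brehmer et al. (2022) showed that pairs identify all variables once each node is perfectly intervened upon. Chapter 5 of the thesis reaches the same conclusion from unpaired *interventional* datasets.

These results concern infinite data, and they leave two questions open. First, since both rungs lead to the same equivalence class, identifiability cannot tell us what is gained by pairing. Second, as the thesis cautions at the end of Chapter 4, real pairs are at best approximately counterfactual, and it is unclear how good the approximation must be.

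**Motivating Example.** We photograph a scene, reset one of its causal factors, and photograph it again. In the meantime, the light fades and the objects settle. We could shorten the delay between the photographs, collect more of them, or pay for annotations. Which of these would improve the learnt representation?

**Structure and Contributions.** After reviewing related work (§2), we formalise pairs with drift (§3), state our results (§4), and describe the estimator (§5). Appendix A contains full proofs.

- We prove a lower bound for every node of every causal graph (Theorem 4.1). One of its three terms persists even if the exogenous variables are observed.
- We match this bound up to constants, with no logarithmic loss and without knowing the graph (Theorem 4.2). The law of the drift is unknown and may couple different variables.
- We compare pairs with labels and with unpaired environments, and find the exact amount of drift that costs nothing (Proposition 4.3 and Corollary 4.4).

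## 2 Related Work

**Identifiability from Pairs.** The argument of Brehmer et al. (2022) first recovers the exogenous variables and then the causal ones. Our estimator follows the same order. Cao et al. (2026) extend identifiability to logarithmically many multi-node interventions. They obtain causal variables by integrating a density ratio along an exogenous coordinate, and we use this population identity too. Their finite-sample procedure addresses graph recovery in a parametric model. Inexact pairs have been studied at the population level, for instance by Zimmermann et al. (2021) and Lippe et al. (2022).

**Finite Samples.** Lyu et al. (2022) give upper bounds for extracting the component shared by two views. Lyu and Fu (2022) and Jiang (2026) study nonlinear ICA with neural encoders. Acartürk et al. (2024) and Lee et al. (2026) treat interventional CRL with linear mixing. We know of no earlier minimax rate for recovering all variables of a nonparametric causal model from pairs, with or without drift.

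**Borrowed Tools.** The first two terms of our rate are familiar from supervised regression (Stone, 1982; Krieg and Sonnleitner, 2024; DeVore et al., 2025). Here they must be attained without labels. To do so, we repeatedly regress the encoding of one view on the other, an idea found in alternating conditional expectations (Breiman and Friedman, 1985) and BYOL (Grill et al., 2020). We also use least-squares density ratio estimation (Kanamori et al., 2009) and the variance reduction of marginal integration (Linton and Nielsen, 1995). Two of our hard families consist of measure-preserving automorphisms, a standard source of spurious solutions (Hyvärinen and Pajunen, 1999; Buchholz et al., 2022).

## 3 Problem Formulation

Fix integers $n,\beta\ge2$ and a constant $L\ge L_0(n,\beta)$, where $L_0$ is large enough to accommodate the examples in §A.2. Let $Q=[0,1]^n$. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure, and $\|\cdot\|_{C^k}$ for the largest supremum norm of a partial derivative of order at most $k$.

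### 3.1 Data Generating Process

The causal variables $V\in Q$ follow a DAG $G$ with mechanisms $p_i(v_i\mid v_{\mathrm{pa}(i)})$ and conditional distribution functions $F_i$:

$$U\sim\mathrm{Unif}(Q),\qquad V_i:=F_i^{-1}(U_i\mid V_{\mathrm{pa}(i)}),\qquad X:=f(V).$$

We take the observation manifold to be known and identify it with $Q$ through a fixed chart.

**Assumption 3.1 (Smoothness).** Each $p_i$ satisfies $p_i\ge1/L$ and $\|p_i\|_{C^\beta}\le L$. The mixing $f:Q\to Q$ is a diffeomorphism with $\|f\|_{C^\beta},\|f^{-1}\|_{C^\beta}\le L$.

**Assumption 3.2 (Visible edges).** For each edge $j\to i$, there are two points of $Q$, differing only in coordinate $j$, at which the values of $F_i$ differ by at least $1/L$.

Assumption 3.2 is used only to learn $G$. We write $F=(F_1,\dots,F_n)$, $v=f^{-1}$ and $u=F\circ f^{-1}$, so that $V=v(X)$ and $U=u(X)$.

### 3.2 Multi-View Setup

Between the two views, the exogenous variables drift from $U$ to $U'$.

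**Assumption 3.3 (Drift).** The vector $U'$ is uniform on $Q$ and $\mathbb E|U-U'|^2\le\sigma^2$. For each $\phi\in C^\beta(Q)$, we have $\mathbb E[\phi(U)\mid U']=(K\phi)(U')$ for a function with $\|K\phi\|_{C^\beta}\le L\|\phi\|_{C^\beta}$.

Exact counterfactuals correspond to $U'=U$. The assumption also covers redrawing each coordinate with small probability, small smooth volume-preserving motions, and the local noise in §A.2.

A pair with target $k$ consists of $X$ and $\tilde X=f(\tilde V)$, where

$$\tilde V_k:=R,\qquad \tilde V_j:=F_j^{-1}(U'_j\mid\tilde V_{\mathrm{pa}(j)})\quad(j\ne k),$$

and $R\sim\mathrm{Unif}[0,1]$ is independent of $(U,U')$. This is a perfect stochastic intervention. Taking $R$ to be uniform only fixes the scale of $V_k$.

We observe $n$ independent datasets, one for each target, each containing $N$ i.i.d. pairs. Node $k$ is by definition the target of dataset $k$. This removes the permutation ambiguity and says nothing about the causal order. Let $\mathcal M(G,\sigma)$ be the set of models with graph $G$ that satisfy Assumptions 3.1–3.3.

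### 3.3 Learning Target

Causal variables can only be recovered up to element-wise reparametrisation, so our loss ignores this ambiguity.

**Definition 3.4 (Risk).** The loss of an encoder $g:Q\to\mathbb R$ at node $i$, and the minimax risk, are

$$\ell_i(g)=\inf_{\gamma\text{ monotone}}\mathbb E\big(\gamma(g(X))-V_i\big)^2,\qquad \mathcal R_i(G,\sigma,N)=\inf_{\hat g}\sup_{\mathcal M(G,\sigma)}\mathbb E\,\ell_i(\hat g).$$

## 4 Minimax Theory

Let $\Delta_i=\max\{|\mathrm{pa}(j)|:j\in\mathrm{an}(i)\cup\{i\}\}$, which vanishes exactly when $i$ is a root. Define

$$\epsilon_i^2=N^{-\frac{2\beta}{n}}+\Big(\frac{\sigma^2}{N}\Big)^{\frac{2\beta}{2\beta+n}}+\mathbf 1\{\Delta_i\ge1\}\,N^{-\frac{2\beta}{2\beta+\Delta_i}}.\tag{1}$$

All results hold for $N\ge N_0$ and $0\le\sigma\le\sigma_0$. The positive constants $c,C,N_0,\sigma_0$ depend only on $(n,\beta,L)$.

### 4.1 Limits of Learning from Pairs

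**Theorem 4.1 (Lower bound).** *For every DAG $G$ and every node $i$, we have $\mathcal R_i(G,\sigma,N)\ge c\,\epsilon_i^2$. This holds even if the laws of $X$ and of $(U,U')$ are known. The third term of (1) remains a lower bound if $\sigma=0$ and the map $u$ is known.*

**Proof Sketch** (full proof in §A.2). For the first two terms, we stir the latent space inside small cubes. The stirring is invisible if a cube contains no observation, and hard to detect if it is small relative to the drift. For the third term, we keep $u$ fixed and perturb the mechanism of a node with $\Delta_i$ parents. Every invariance across views is preserved, but this node and its descendants become different functions of $X$.

**Intuition.** Invariance across views constrains only the exogenous variables. A root is a function of its own exogenous variable, so invariance suffices to learn it. Roots thus play the role of content in Chapter 4 of the thesis. Any other variable also requires the *independence* of an intervened node from its parents, and this can only be checked statistically.

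### 4.2 Attaining the Limit

**Theorem 4.2 (Upper bound).** *There is an estimator $(\hat g_1,\dots,\hat g_n,\hat G)$, depending only on the data and on $(n,\beta,L,\sigma)$, such that for every $G$ and every model in $\mathcal M(G,\sigma)$,*

$$\mathbb P(\hat G\ne G)\le Ce^{-cN}\qquad\text{and}\qquad\mathbb E\,\ell_i(\hat g_i)\le C\epsilon_i^2\quad\text{for all }i.$$

*Consequently, $\mathcal R_i(G,\sigma,N)\asymp\epsilon_i^2$.*

**Proof Sketch** (full proof in §A.3). In dataset $k$, the regression of any function of $X$ on $\tilde X$ is exactly free of $u_k(\tilde X)$, whatever the drift. The noise in this regression comes from the drift and from the entanglement of the function being regressed. A better encoder therefore poses a less noisy regression problem, whose solution gives a still better encoder. Iterating over finer scales yields the first two terms of (1). Each $V_i$ is then the integral of a density ratio in $|\mathrm{pa}(i)|+1$ variables, and integration removes one dimension from the rate.

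### 4.3 Comparison with Labels and Unpaired Environments

**Proposition 4.3 (Benchmarks).** *The following hold for every $G$ and $i$.*

*(a) If each pair is annotated with the exact values of $V$ and $\tilde V$, the minimax risk is of order $N^{-2\beta/n}$.*

*(b) Suppose we instead see $N$ unpaired observations from each of at most $L$ environments. Each environment replaces an arbitrary subset of the mechanisms by fixed ones satisfying Assumption 3.1. Then the minimax risk is at least $cN^{-2\beta/(2\beta+n)}$.*

**Corollary 4.4 (The value of pairing).**

1. *Exact pairs attain the labelled rate at node $i$ if and only if $i$ is a root or $n\ge2\beta+\Delta_i$.*
2. *A drift $\sigma=\sigma_N$ preserves the rate of exact pairs if and only if*
$$\sigma^2=O\big(N^{-2\beta/n}+\mathbf 1\{\Delta_i\ge1\}\,N^{-(n-\Delta_i)/(2\beta+\Delta_i)}\big).$$
3. *If $\sigma_N\to0$, however slowly, the risk from pairs is of smaller order than that from the unpaired environments in (b).*

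Table 1 restates these results as sample sizes.

**Table 1: Samples Needed to Learn a Non-Root Variable with Squared Error $\varepsilon^2$.**

| Data | Order of $N$ |
|---|---|
| Ground-truth labels | $\varepsilon^{-n/\beta}$ |
| Exact pairs | $\varepsilon^{-n/\beta}+\varepsilon^{-2-\Delta_i/\beta}$ |
| Pairs with drift $\sigma$ | $\varepsilon^{-n/\beta}+\varepsilon^{-2-\Delta_i/\beta}+\sigma^2\varepsilon^{-2-n/\beta}$ |
| Unpaired environments | at least $\varepsilon^{-2-n/\beta}$ |

## 5 Learning Objectives

The estimator has five steps, each using its own part of the data. A subscript $-k$ omits coordinate $k$. Tuning constants are specified in §A.3.

1. **Alignment.** Among smooth bi-Lipschitz encoders $\phi:Q\to\mathbb R^n$, retain those for which the empirical version of
$$\mathcal L(\phi)=\sum_k\mathbb E_{\text{dataset }k}\,|\phi_{-k}(X)-\phi_{-k}(\tilde X)|^2\tag{2}$$
is below a small constant. This is the alignment objective from Chapter 4 of the thesis, summed over datasets.
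2. **Refinement.** For each $k$, regress $\phi_{-k}(X)$ on $\tilde X$ using fresh pairs from dataset $k$, obtaining $\hat\mu_k$. Replace $\phi$ by a retained encoder $\phi^+$ that minimises
$$\sum_k\|\phi^+_{-k}-\gamma_k\circ\hat\mu_k\|\tag{3}$$
jointly with Lipschitz maps $\gamma_k$. Halve the bandwidth and repeat.
3. **Ranking.** Apply the empirical distribution function to each $\phi_j$ to estimate $u_j$.
4. **Integration.** In causal order, fit the density ratio between the two views of dataset $i$ as a function of $(u_i,v_{\mathrm{pa}(i)})$. Integrate it over $u_i$ to estimate $v_i$.
5. **Graph Selection.** The graph used in Step 4 comes from a majority vote among coarse fits on small batches.

For a root $i$, we output $\phi_i$ from Step 2. For other nodes, we output the result of Step 4.

## 6 Discussion

**Implications for Data Collection.** The three terms of (1) answer the question in our example. If the second dominates, shortening the delay between views helps: halving $\sigma$ has the same effect on this term as quadrupling $N$. If the third dominates, the delay no longer matters, but annotations still improve the rate. If the first dominates, neither measure improves it.

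**Content vs. Style.** For $V_1\to V_2$ and $\sigma=0$, dataset 2 is a content–style model with content $V_1$. Content is learnt at rate $N^{-\beta}$, faster than the parametric rate. Even with both datasets, style cannot be learnt faster than $N^{-2\beta/(2\beta+1)}$. Extending the identifiability of content to all causal variables thus has an unavoidable statistical cost in this case.

**Limitations.** The upper bound requires a known compact observation space, pairs grouped by target, and known bounds on smoothness and drift. The lower bound continues to hold when these requirements are dropped. Our estimator optimises over function classes, and we make no claim about its computational efficiency. The constants may grow quickly with $n$.

## 7 Summary

We have determined the minimax rate of multi-view CRL for each node of each causal graph. Pairs reveal the exogenous variables at the rate of supervised regression, with the drift acting as label noise. Passing to a causal variable adds a cost set by the largest in-degree in its ancestry.

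## Appendix A: Proofs

Constants $c,C$ may change between lines. Within a lemma, they may also depend on its constant $C_0$.

The map $F$ is triangular with diagonal derivatives in $[1/L,L]$. By the chain rule and the inverse function theorem, $u$ and $u^{-1}$ have bounded $C^\beta$ norms. Hence $L^2$ norms in the coordinates $x$, $u$ and $v$, and under the law of $X$, are comparable.

Every minimisation is carried out to accuracy $N^{-\beta}$ over a countable dense subset. This ensures existence and measurability, and does not affect any rate.

### A.1 Auxiliary Lemmata

Let $\Pi_k$ denote averaging over coordinate $k$. Set

$$r_k(t,w)=\partial_tF_k^{-1}(t\mid w)=1/p_k\big(F_k^{-1}(t\mid w)\mid w\big).$$

This function takes values in $[1/L,L]$ and has bounded $C^\beta$ norm.

**Lemma A.1 (Population identities).** *In dataset $k$:*

*(a) For $\phi\in C^\beta(Q)$, we have $\mathbb E[\phi(U)\mid\tilde X]=(\Pi_kK\phi)(u_{-k}(\tilde X))$.*

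*(b) The density of the law of $\tilde X$ with respect to that of $X$ is $r_k(u_k,v_{\mathrm{pa}(k)})$. Moreover, $v_k=\int_0^{u_k}r_k(t,v_{\mathrm{pa}(k)})\,dt$.*

*Proof.* Let $\tilde U=u(\tilde X)$. Then $\tilde U_{-k}=U'_{-k}$ and $\tilde U_k=F_k(R\mid\tilde V_{\mathrm{pa}(k)})$, where $\tilde V_{\mathrm{pa}(k)}$ is a function of $U'_{-k}$. Conditioning on $\tilde X$ is therefore the same as conditioning on $(U'_{-k},R)$. Since $R$ is independent of $(U,U')$ and $U'$ is uniform, the tower property gives (a).

For (b), $\tilde U_{-k}$ is uniform, and given $\tilde U_{-k}$ the distribution function of $\tilde U_k$ is $F_k^{-1}(\cdot\mid\tilde V_{\mathrm{pa}(k)})$. Thus $\tilde U$ has density $r_k$, while $U$ has density one. The last identity is the fundamental theorem of calculus. ∎

**Lemma A.2 (Regression at any noise level).** *Let $Z\in Q$ have a density in $[1/C_0,C_0]$, and let $\mu(z)=\mathbb E[Y\mid Z=z]$ satisfy $\|\mu\|_{C^\beta}\le C_0$. Let $h\le1$ be a power of two with $Nh^n\ge1$. There is an estimator based on $N$ independent copies of $(Z,Y)$ such that*

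$$\mathbb E\|\hat\mu-\mu\|^2\le C\Big(h^{2\beta}+\frac{\mathbb E\operatorname{Var}(Y\mid Z)}{Nh^n}\Big).$$

*Proof.* For a dyadic cube $S$ of side $H$, let $b_S$ be the vector of monomials of degree less than $\beta$ in the coordinates that map $S$ to $Q$. Set $b_S=0$ outside $S$. The matrix

$$\Gamma_S=(NH^n)^{-1}\sum_lb_S(Z_l)b_S(Z_l)^\top$$

has expectation at least $2c'I$ for a constant $c'>0$. Call $S$ *good* if $\Gamma_S\succeq c'I$ and $S$ contains at most $2C_0NH^n$ design points. By Bernstein's inequality applied to each entry, $S$ is good with probability at least $1-Ce^{-cNH^n}$.

At a point $z$, take the smallest good dyadic cube $S\ni z$ of side $H\ge h$. Let $\hat\mu(z)$ be the value of the least-squares polynomial on $S$. If there is no such cube, put $\hat\mu(z)=0$ and $H=2$.

On a good cube, the least-squares weights reproduce polynomials and are bounded by $C/(NH^n)$, so their absolute sum is bounded. Write $s^2(z)=\operatorname{Var}(Y\mid Z=z)$. By Taylor's theorem, the mean squared error at $z$, given the design, is at most

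$$CH^{2\beta}+C(NH^n)^{-2}\sum_{Z_l\in S}s^2(Z_l).$$

For $j\ge1$, the event $H=2^jh$ requires the cube of side $2^{j-1}h$ containing $z$ not to be good. Therefore

$$\mathbb EH^{2\beta}\le h^{2\beta}+C\sum_{j\ge1}(2^jh)^{2\beta}e^{-c2^{(j-1)n}}\le Ch^{2\beta}.$$

Bound the variance term by its sum over all dyadic cubes of side at least $h$ that contain $z$. After taking expectations and integrating over $z$, this gives

$$C\sum_{j\ge0}\frac{\mathbb Es^2(Z)}{N(2^jh)^n}\le\frac{C\,\mathbb Es^2(Z)}{Nh^n}.\qquad∎$$

**Lemma A.3 (Integrated ratios with estimated covariates).** *Let $0\le m<n$. Let $\Xi$ be the set of maps $Q\to[0,1]^{m+1}$ that push Lebesgue measure forward to a density in $[1/C_0,C_0]$, and let $\xi\in\Xi$. Suppose $X$ has a density in $[1/C_0,C_0]$, and the law of $\tilde X$ has density $r\circ\xi$ with respect to that of $X$, where $\|r\|_{C^\beta}\le C_0$. Put $q(t,w)=\int_0^tr(s,w)\,ds$.*

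*From a deterministic map $\hat\xi$ and $N$ independent copies of $(X,\tilde X)$, one can construct $\hat g$ with*

$$\mathbb E\|\hat g-q\circ\xi\|^2\le C\big(\|\hat\xi-\xi\|^2+N^{-2\beta/(2\beta+m)}\big).$$

*Proof.* Replace $\hat\xi$ by a nearest element of $\Xi$, which at most doubles $\delta=\|\hat\xi-\xi\|$. The law $P$ of $Z=\hat\xi(X)$ then has a density bounded above and below. The law of $\tilde Z=\hat\xi(\tilde X)$ has density

$$\bar r(z)=\mathbb E[r(\xi(X))\mid Z=z]$$

with respect to $P$. This function is bounded. Since $r$ is Lipschitz, Jensen's inequality gives $\|\bar r-r\|\le C\delta$.

Partition $[0,1]^{m+1}$ into cubes $S$ of side $h\asymp N^{-1/(2\beta+m)}$, with monomial vectors $b_S$ as above. Define

$$\Gamma_S=h^{-m-1}\,\mathbb E\,b_S(Z)b_S(Z)^\top,\qquad y_S=h^{-m-1}\,\mathbb E\,b_S(\tilde Z),\qquad\theta_S=\Gamma_S^{-1}y_S.$$

These quantities are bounded, and $\Gamma_S\succeq2c'I$. Let $\hat\Gamma_S$ and $\hat y_S$ be their sample versions. Set $\hat\theta_S=\hat\Gamma_S^{-1}\hat y_S$ if $\hat\Gamma_S\succeq c'I$, and $\hat\theta_S=0$ otherwise. Put

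$$\hat r=\sum_S\hat\theta_S^\top b_S,\qquad\hat q(t,w)=\int_0^t\hat r(s,w)\,ds.$$

We split $\hat r-r$ into three parts. Note that integration in the first coordinate does not increase $L^2$ norms.

*Bias.* The function $\sum_S\theta_S^\top b_S$ is the $L^2(P)$ projection of $\bar r$ onto piecewise polynomials. Its distance from $r$ is at most $C(\delta+h^\beta)$.

*Quadratic part.* Let $e_S=|\hat\Gamma_S-\Gamma_S|+|\hat y_S-y_S|$ and $\zeta_S=\hat y_S-\hat\Gamma_S\theta_S$, so that $|\zeta_S|\le Ce_S$. We claim that

$$|\hat\theta_S-\theta_S-\Gamma_S^{-1}\zeta_S|\le Ce_S^2.$$

If $\hat\Gamma_S\succeq c'I$, the left side equals $|(\hat\Gamma_S^{-1}-\Gamma_S^{-1})\zeta_S|$. Otherwise $e_S\ge c$ and the left side is at most $C(1+e_S)$. This proves the claim.

The entries of $\hat\Gamma_S$ and $\hat y_S$ are averages of variables bounded by $Ch^{-m-1}$ and non-zero with probability at most $Ch^{m+1}$. Since $Nh^{m+1}\ge1$,

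$$\mathbb Ee_S^4\le C(Nh^{m+1})^{-2}\le Ch^{4\beta-2}\le Ch^{2\beta}.$$

*Linear part.* For fixed $(t,w)$, consider

$$\sum_S\int_0^tb_S(s,w)^\top\Gamma_S^{-1}\zeta_S\,ds.$$

This is an average of $N$ independent centred variables, each bounded by $Ch^{-m}$. Each vanishes unless $Z$ or $\tilde Z$ falls in the column of cubes over $w$, which has probability at most $Ch^m$. The variance is thus at most $C/(Nh^m)\le Ch^{2\beta}$.

Together, these bounds give $\mathbb E\|\hat q-q\|^2\le C(\delta^2+h^{2\beta})$. Since $q$ is $C$-Lipschitz, we may replace $\hat q$ by a nearest $C$-Lipschitz function. Then $\hat g=\hat q\circ\hat\xi$ satisfies $\|\hat g-q\circ\xi\|\le C\delta+C\|\hat q-q\|$. ∎

**Lemma A.4 (Removing the reparametrisation).** *Equip $Q$ with Lebesgue measure. Let $g,g':Q\to[0,1]$ agree on a set $A$ of measure at least $1/C_0$. Suppose the law of $g$ has density at most $C_0$, and its law given $A$ has density in $[1/C_0,C_0]$ on $[0,1]$. Then, for every measurable $\hat g$ and all monotone $\gamma,\gamma'$,*

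$$\|g-g'\|\le C\big(\|\gamma\circ\hat g-g\|+\|\gamma'\circ\hat g-g'\|\big).$$

*Proof.* Let $e=|\gamma\circ\hat g-g|+|\gamma'\circ\hat g-g'|$. We may assume $\|e\|<\infty$.

Suppose $\gamma$ and $\gamma'$ have opposite directions. Given $A$, the covariance of $\gamma\circ\hat g$ and $\gamma'\circ\hat g$ is non-positive, so

$$\operatorname{Var}(\gamma\circ\hat g\mid A)\le\operatorname{Var}(\gamma\circ\hat g-\gamma'\circ\hat g\mid A)\le C\|e\|^2.$$

Thus $c\le\operatorname{Var}(g\mid A)\le C\|e\|^2$. This suffices because $\|g-g'\|\le1$.

Now suppose they have the same direction. Fix $x$ with $d=|g(x)-g'(x)|>0$. Let $J$ be the middle third of the interval between $g(x)$ and $g'(x)$, and let $y\in A$ satisfy $g(y)\in J$. The differences $g(x)-g(y)$ and $g'(x)-g'(y)$ have opposite signs and size at least $d/3$. The corresponding differences of $\gamma\circ\hat g$ and $\gamma'\circ\hat g$ cannot have strictly opposite signs. Hence $e(x)+e(y)\ge d/3$.

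Let $\bar e(t)=\mathbb E[e\mid A,\,g=t]$, extended by zero outside $[0,1]$. Let $\bar e^*$ be its Hardy–Littlewood maximal function. Averaging over the points $y$ above gives

$$d\le3e(x)+C\bar e^*(g(x)).$$

The maximal operator is bounded on $L^2(\mathbb R)$. By the density bounds, $\|\bar e^*\circ g\|\le C\|\bar e\|\le C\|e\|$. ∎

**Lemma A.5 (Reduction to testing).** *Consider models indexed by $\omega\in\{0,1\}^M$, in all of which $X$ is uniform. Let $d_H$ denote Hamming distance. Suppose that:*

1. *any two of the maps $v_i^\omega$ satisfy the hypotheses of Lemma A.4;*
2. *$\|v_i^\omega-v_i^{\omega'}\|^2\ge\alpha\,d_H(\omega,\omega')/M$;*
3. *the laws of the data are within total variation $1/2$ whenever $d_H(\omega,\omega')=1$.*

*Then every estimator satisfies $\max_\omega\mathbb E_\omega\ell_i(\hat g)\ge c\alpha$.*

*Proof.* Let $\hat\omega$ index a model under which $\hat g$ has the smallest loss. By Lemma A.4, $\|v_i^{\hat\omega}-v_i^\omega\|^2$ is at most $C$ times the loss under $\omega$. Under condition 3, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\omega\mathbb E_\omega d_H(\hat\omega,\omega)\ge M/4$. Now apply condition 2. ∎

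### A.2 Proof of Theorem 4.1

We write $\mathsf H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This is subadditive over independent observations, and $\mathsf H$ bounds total variation. Throughout, $a=\eta h^\beta$, where $\eta\le1$ is a sufficiently small constant. It suffices to prove each term of (1) separately.

**Step 1: A base model.** For each node $j$, let $\lambda_j=n^{-1}\sum_{l\in\mathrm{pa}(j)}v_l$ and

$$p_j=1+\lambda_j\big(v_j-\tfrac12\big),\qquad F_j=v_j-\tfrac12\lambda_jv_j(1-v_j).$$

Then $p_j\in[1/2,3/2]$, and every edge is visible with margin $1/(8n)$. For each $l\in\mathrm{pa}(j)$, implicit differentiation gives

$$\frac{\partial F_j^{-1}}{\partial v_l}=\frac{v_j(1-v_j)}{2np_j}\ge0.\tag{4}$$

Take $f=F$, so that $X=U$.

**Step 2: Stirring small cubes.** Fix $k\ne i$ and a non-zero smooth function $B$ supported in the interior of $Q$. Place $M\asymp h^{-n}$ disjoint cubes $S=x_S+hQ$ in $[1/4,1/2]^n$. With $e_i,e_k$ denoting coordinate vectors, define the divergence-free fields

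$$w_S(x)=a\,(\partial_kB\,e_i-\partial_iB\,e_k)\big((x-x_S)/h\big).$$

Let $\psi_S$ and $\psi_\omega$ be the time-one flows of $w_S$ and of $\sum_S\omega_Sw_S$. The fields have $C^\beta$ norm at most $C\eta$. The flows therefore preserve volume and, together with their inverses, have bounded $C^\beta$ norms.

Keep the base mechanisms and set $f^\omega=\psi_\omega^{-1}\circ F$. These models satisfy Assumptions 3.1 and 3.2, and $X$ is uniform in each. We have $v_i^\omega=g\circ\psi_\omega$, where $g=(F^{-1})_i$.

Condition 1 of Lemma A.5 holds with $A=\{x_k>1/2\}$. Indeed, every flow fixes $A$ pointwise, and the law of $V_i$ given $U_{-i}$ has density $p_i$.

For condition 2, note that $\psi_S(x)=x+w_S(x)+O(a^2/h)$. Since $\beta\ge2$, on $S$ we have

$$g\circ\psi_S-g=\nabla g(x_S)\cdot w_S+O(ah).$$

Here $\partial_ig\ge2/3$, and $\partial_kB$ and $\partial_iB$ are linearly independent because $B$ has compact support. Thus $\int_S(g\circ\psi_S-g)^2\ge ca^2h^n$ for small $h$. Condition 2 follows with $\alpha=ca^2$.

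**Step 3: The first term.** Take $U'=U$ and $h=(\eta/N)^{1/n}$. Let $\omega,\omega'$ differ only at $S$, and generate the data of both models from the same latents. The observations coincide unless one of the $2nN$ views has its exogenous coordinates in $S$. This has probability at most $CNh^n=C\eta\le1/2$. Lemma A.5 gives the lower bound $cN^{-2\beta/n}$.

**Step 4: The second term.** Let $\sigma>0$ and $\nu=\lceil n/\sigma^2\rceil$. Independently for each $j$, draw

$$J_j\sim\mathrm{Binomial}(\nu,U_j),\qquad U'_j\sim\mathrm{Beta}(J_j+1,\nu-J_j+1).$$

With $b_{\nu,l}(s)=\binom\nu ls^l(1-s)^{\nu-l}$, the pair $(U_j,U_j')$ has the symmetric density

$$\kappa(s,t)=(\nu+1)\sum_lb_{\nu,l}(s)\,b_{\nu,l}(t).$$

We first verify Assumption 3.3. By symmetry, $U'$ is uniform. Given $J_j$, the variables $U_j$ and $U'_j$ are independent draws from one Beta distribution, whose variance is at most $1/(4(\nu+3))$. Hence $\mathbb E|U-U'|^2\le\sigma^2$.

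In one coordinate, $K$ is the Bernstein–Durrmeyer operator. Differentiating and integrating by parts gives, for $d\le\nu$ (Derriennic, 1981),

$$(K\phi)^{(d)}(t)=\Big(\prod_{j=0}^{d-1}\frac{\nu-j}{\nu+2+j}\Big)\sum_{l=0}^{\nu-d}b_{\nu-d,l}(t)\,(\nu+d+1)\int_0^1b_{\nu+d,l+d}\,\phi^{(d)}.$$

Higher derivatives vanish. The right side is an average of $\phi^{(d)}$ multiplied by a factor at most one. Applying this in each coordinate shows that $K$ does not increase $C^\beta$ norms.

Next we bound the distance between neighbouring models. By Cauchy–Schwarz,

$$\int_0^1\frac{(\partial_s\kappa)^2}{\kappa}\,dt\le\sum_l\frac{b_{\nu,l}'(s)^2}{b_{\nu,l}(s)}=\frac{\nu}{s(1-s)}\le6\nu\qquad\text{for }s\in[1/4,1/2].\tag{5}$$

In dataset $l$, the exogenous coordinates of the two views have joint density

$$\pi(z,\tilde z)=\rho_l(\tilde z)\prod_{j\ne l}\kappa(z_j,\tilde z_j),\qquad\rho_l=1/(p_l\circ F^{-1}).$$

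This does not depend on $\omega$. The observed pair has density $\pi(\psi_\omega(x),\psi_\omega(\tilde x))$.

Let $\omega,\omega'$ differ only at $S$. Integrate the derivative of $\sqrt\pi$ along the flow of $w_S$, applied to both arguments. Since the flows preserve volume, Minkowski's inequality gives, for one pair,

$$\mathsf H^2\le\iint\big|w_S(z)\cdot\nabla_z\sqrt\pi+w_S(\tilde z)\cdot\nabla_{\tilde z}\sqrt\pi\big|^2\,dz\,d\tilde z\le Ca^2h^n\nu.$$

The last step uses (5), the symmetry of $\kappa$, and the bounds on $\rho_l$, $1/\rho_l$ and $\nabla\rho_l$.

Choose $h=(\sigma^2/N)^{1/(2\beta+n)}$. The full data then satisfy $\mathsf H^2\le CNa^2h^n/\sigma^2=C\eta^2\le1/4$. Lemma A.5 gives the lower bound $c(\sigma^2/N)^{2\beta/(2\beta+n)}$.

**Step 5: The third term.** Suppose $m=\Delta_i\ge1$, and choose $j\in\mathrm{an}(i)\cup\{i\}$ with $m$ parents. Take $U'=U$ and $h=N^{-1/(2\beta+m)}$.

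Place $M\asymp h^{-m}$ disjoint cubes $S$ of side $h$ in $[1/4,1/2]^m$. Let $B_S$ be a fixed non-zero smooth bump, rescaled to have support in $S$. Fix a non-zero smooth $\chi$ with compact support in $(0,1)$, and define

$$T_\omega(t,w)=t+a\,\chi(t)\sum_S\omega_SB_S(w).$$

Change only the $j$th structural equation of the base model, to

$$V_j:=T_\omega\big(F_j^{-1}(U_j\mid V_{\mathrm{pa}(j)}),\,V_{\mathrm{pa}(j)}\big).$$

The new mechanism satisfies $p_j^\omega(T_\omega(t,w)\mid w)=p_j(t\mid w)/\partial_tT_\omega(t,w)$. Both $T_\omega-t$ and $\partial_tT_\omega-1$ have $C^\beta$ norm $O(\eta)$ and supremum norm $O(a)$. Thus $p_j^\omega$ has bounded $C^\beta$ norm and lies within $O(a)$ of $p_j$.

Let $f^\omega=F^\omega$ be the new vector of conditional distribution functions. Assumptions 3.1–3.3 hold, and $u$ is the identity for every $\omega$.

The map $v_{\mathrm{pa}(j)}$ does not depend on $\omega$, and it is a function of $x_{-i}$. Fix a parent $l$ of $j$. On $A=\{v_l>1/2\}$, all the maps $v^\omega$ agree, and the law of $v_i^\omega$ given $x_{-i}$ has density bounded above and below. This verifies condition 1 of Lemma A.5.

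The sets $A_S=\{v_{\mathrm{pa}(j)}\in S\}$ are disjoint and have measure of order $h^m$. Flipping $\omega_S$ changes nothing outside $A_S$. On $A_S$, it changes $v_j$ by $a|\chi B_S|$ in absolute value. If $i=j$, this gives

$$\int_{A_S}(v_i^\omega-v_i^{\omega'})^2\ge ca^2h^m.\tag{6}$$

If $i\ne j$, hold the exogenous variables fixed. The derivative of $V_i$ with respect to $V_j$ is a sum over directed paths of products of the non-negative terms (4). It is at least $c$ when all strict descendants of $j$ have exogenous values in $[1/4,3/4]$. This event has probability at least $2^{-n}$ and is independent of $(U_j,V_{\mathrm{pa}(j)})$. So (6) holds again, and condition 2 follows with $\alpha=ca^2$.

Finally, in any dataset $k$, the law of $(X,\tilde X_{-k})$ does not depend on $\omega$. The conditional density of $\tilde X_k$ is $1/(p_k^\omega\circ v^\omega)$, which is bounded below. Flipping $\omega_S$ changes it by $O(a)$ on $A_S$ and leaves it unchanged elsewhere. For the full data, $\mathsf H^2\le CNa^2h^m=C\eta^2\le1/4$. Lemma A.5 gives the lower bound $cN^{-2\beta/(2\beta+m)}$.

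Within each of the three families, the laws of $X$ and of $(U,U')$ are fixed. In the last family, the drift is zero and $u$ is fixed as well. This proves the remaining claims. ∎

### A.3 Proof of Theorem 4.2

Split each dataset into five equal parts. Since only constants are affected, we write $N$ for the size of each part.

Call a map *$c$-injective* if it multiplies every distance by at least $c$. Let $\Phi$ be the set of $(1/L_1)$-injective maps $\phi:Q\to\mathbb R^n$ with $\|\phi\|_{C^\beta}\le L_1$. Choose $L_1$ so that $u\in\Phi$ for every model.

For $\phi\in\Phi$, define

$$\phi^\circ=\phi\circ u^{-1},\qquad\bar\phi_j=\Big(\prod_{k\ne j}\Pi_k\Big)\phi_j^\circ,\qquad D(\phi)=\|\phi^\circ-\bar\phi\|.$$

The map $\bar\phi$ is element-wise, so $D(\phi)$ measures entanglement. The $\Pi_k$ are commuting orthogonal projections, and telescoping gives

$$D(\phi)\le C\sum_k\|\phi^\circ_{-k}-\Pi_k\phi^\circ_{-k}\|.\tag{7}$$

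Let $\mu_k=\Pi_kK\phi^\circ_{-k}$, viewed as a map on $[0,1]^{n-1}$. It has bounded $C^\beta$ norm. By Lemma A.1(a), $\mu_k\circ u_{-k}$ is the regression function of $\phi_{-k}(X)$ on $\tilde X$ in dataset $k$. Since $\bar\phi_{-k}(U')$ is a function of $\tilde X$, we have

$$\mathbb E\operatorname{tr}\operatorname{Var}(\phi_{-k}(X)\mid\tilde X)+\|\mu_k-\bar\phi_{-k}\|^2=\mathbb E|\phi^\circ_{-k}(U)-\bar\phi_{-k}(U')|^2\le C\big(D(\phi)^2+\sigma^2\big).\tag{8}$$

Every $\phi^\circ$ is $c_0$-injective for some constant $c_0>0$. By Arzelà–Ascoli, a map with bounded $C^2$ norm and sufficiently small $L^2$ norm has small $C^1$ norm. Using (8), we can thus fix $c_1\in(0,1]$ such that $D(\phi),\sigma\le c_1$ makes both $\phi^\circ-\bar\phi$ and $\mu_k-\bar\phi_{-k}$ Lipschitz with constant $c_0/4$. In that case,

$$|\bar\phi_j'|\ge c_0/2,\qquad|\partial_j\phi_j^\circ|\ge c_0/2,\qquad\mu_k\text{ is }(c_0/2)\text{-injective}.\tag{9}$$

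**Step 1: Alignment.** Let $\Phi_0$ be the set of $\phi\in\Phi$ whose empirical loss (2) is less than a constant $\tau$. The set $\Phi$ is totally bounded in the supremum norm. Hoeffding's inequality on a finite net shows that, with probability at least $1-Ce^{-cN}$, empirical and population losses differ by less than $\tau/2$ throughout $\Phi$. We condition on a realisation of this part of the data with that property.

We have $\mathcal L(u)\le n\sigma^2$. Thus $u\in\Phi_0$ provided that $n\sigma_0^2\le\tau/2$.

In dataset $k$, the variable $U'_k$ is uniform and independent of $\tilde X$. Therefore

$$\|\phi^\circ_{-k}-\Pi_k\phi^\circ_{-k}\|^2\le\mathbb E|\phi^\circ_{-k}(U')-\phi_{-k}(\tilde X)|^2\le2\mathcal L(\phi)+C\sigma^2.$$

By (7), we may choose $\tau$ and then $\sigma_0\le c_1$ so that $D(\phi)\le c_1$ for all $\phi\in\Phi_0$. Hence (9) holds throughout $\Phi_0$.

**Step 2: Refinement.** Fix $\phi\in\Phi_0$. Apply Lemma A.2 to each coordinate of $\phi_{-k}(X)$, using $N'$ fresh pairs from dataset $k$ and bandwidth $h$. The design density is bounded above and below by Lemma A.1(b). By (8), the total error $e=\sum_k\|\hat\mu_k-\mu_k\circ u_{-k}\|$ satisfies

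$$\mathbb Ee^2\le C\Big(h^{2\beta}+\frac{\sigma^2+D(\phi)^2}{N'h^n}\Big).$$

Minimise (3) over $\phi^+\in\Phi_0$ and $(2/c_0)$-Lipschitz maps $\gamma_k:\mathbb R^{n-1}\to\mathbb R^{n-1}$. By (9) and Kirszbraun's extension theorem, each $\mu_k$ has a left inverse of this kind. Taking these inverses together with $\phi^+=u$ shows that the minimum is at most $Ce$.

For the minimiser, $\phi^+_{-k}$ is consequently within $Ce$ of $\gamma_k\circ\mu_k\circ u_{-k}$, which does not depend on $u_k$. By (7), $D(\phi^+)\le Ce$. Thus, for a constant $C_1\ge1$,

$$\mathbb ED(\phi^+)^2\le C_1\Big(h^{2\beta}+\frac{\sigma^2+D(\phi)^2}{N'h^n}\Big).\tag{10}$$

Every iterate lies in the same set $\Phi_0$, so $C_1$ is the same in every round.

Put $h_*=\max\{N^{-1/n},(\sigma^2/N)^{1/(2\beta+n)}\}$ and $\Lambda=4+8\cdot4^\beta C_1$. Let $h_t=2^{-t}$, and let $T$ be the largest integer with $h_T\ge\Lambda h_*$. Start from any element of $\Phi_0$. In round $t=1,\dots,T$, use bandwidth $h_t$ and $N_t=\lfloor2^{t-T-1}N\rfloor$ fresh pairs per dataset. Then $\sum_tN_t\le N$ and $N_th_t^n\ge Nh_T^n/4$, so

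$$N_th_t^n\ge\Lambda/4,\qquad N_th_t^{2\beta+n}\ge\Lambda\sigma^2/4.$$

Let $d_t$ be the expectation of $D^2$ after round $t$. We claim that $d_t\le2C_1h_t^{2\beta}$. This holds for $t=0$ because $d_0\le1$. If it holds for $t-1$, then (10) gives

$$d_t\le C_1h_t^{2\beta}\Big(1+\frac4\Lambda+\frac{8\cdot4^\beta C_1}{\Lambda}\Big)=2C_1h_t^{2\beta}.$$

The final encoder $\phi$ therefore satisfies

$$\mathbb ED(\phi)^2\le Ch_*^{2\beta}.\tag{11}$$

If $i$ is a root, take $\gamma=F_i^{-1}\circ\bar\phi_i^{-1}$, extended by constants. This map is monotone and Lipschitz by (9). Hence $\ell_i(\phi_i)\le CD(\phi)^2$, and (11) gives the required bound for roots.

**Step 3: Ranking.** Condition on $\phi$. Reflecting $(V_j,U_j,U'_j)$ through $t\mapsto1-t$ preserves the model class, the law of the data and the loss. We may therefore assume that every $\bar\phi_j$ is increasing.

By (9), $Y=\phi_j(X)$ has a continuous distribution function $H$. Let $Z=\bar\phi_j^{-1}(Y)$, where the inverse is extended by constants. Then $\mathbb E(Z-U_j)^2\le CD(\phi)^2$.

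The variable $H(Y)$ is uniform and comonotone with $Z$. Comonotone couplings minimise quadratic cost, so $\mathbb E(H(Y)-Z)^2\le\mathbb E(U_j-Z)^2$. Let $\hat H$ be the empirical distribution function of $Y$ on fresh data, and set $\hat u_j=\hat H\circ\phi_j$. Since $\mathbb E(\hat H(y)-H(y))^2\le1/N$ for every $y$,

$$\mathbb E\big[\|\hat u_j-u_j\|^2\mid\phi\big]\le C\big(D(\phi)^2+N^{-1}\big).\tag{12}$$

**Step 4: Integration.** Suppose for now that $G$ is known, and process the nodes in causal order. For node $i$, apply Lemma A.3 to fresh pairs from dataset $i$, with

$$\xi=(u_i,v_{\mathrm{pa}(i)}),\qquad\hat\xi=(\hat u_i,\hat v_{\mathrm{pa}(i)}),\qquad r=r_i.$$

The law of $\xi$ has density bounded above and below, because $U_i$ is independent of $V_{\mathrm{pa}(i)}$. Lemma A.1(b) supplies the density ratio and shows that $q\circ\xi=v_i$. The estimate $\hat\xi$ is independent of the fresh pairs.

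Call the result $\hat v_i$. By (11), (12) and induction,

$$\mathbb E\|\hat v_i-v_i\|^2\le C\Big(h_*^{2\beta}+\sum_{j\in\mathrm{an}(i)\cup\{i\}}N^{-2\beta/(2\beta+|\mathrm{pa}(j)|)}\Big).$$

For a non-root node, the right side is at most $C\epsilon_i^2$.

**Step 5: Graph selection.** First, two models with different graphs satisfy $\|(u,v)-(u',v')\|\ge c_2$ for a constant $c_2>0$. Indeed, let $j\to i$ be an edge of only one of them. Assumption 3.2 gives $\sup|F_i-F_i'|\ge1/(2L)$. On the other hand,

$$|F(v(x))-F'(v(x))|\le|u(x)-u'(x)|+C|v(x)-v'(x)|.$$

So the two pairs of maps are separated in the supremum norm. As they are uniformly Lipschitz, they are also separated in $L^2$.

Second, $(u,v)$ can be estimated consistently without the graph. Run Steps 1–3, and apply Lemma A.3 with $\xi=(u_i,u_{-i})$ and $m=n-1$. This is valid because $v_{\mathrm{pa}(i)}$ is a function of $u_{-i}$ with bounded $C^\beta$ norm. The resulting error tends to zero in probability, uniformly over all models, up to the reflections in Step 3.

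There is thus a constant batch size at which the error is below $c_2/3$ with probability at least $3/4$. On that event, a model whose maps $(u,v)$ are nearest to the estimate has the true graph. Split the fifth part of the data into batches of this size, and let $\hat G$ be the most frequently selected graph. Hoeffding's inequality gives $\mathbb P(\hat G\ne G)\le Ce^{-cN}$.

Finally, run Step 4 with $\hat G$. Output $\hat g_i=\phi_i$ for its roots and $\hat g_i=\hat v_i$ otherwise. If $\Phi_0$ is empty, output arbitrary encoders. The loss never exceeds one, so the failure events of Steps 1 and 5 contribute at most $Ce^{-cN}\le CN^{-2\beta/n}$. ∎

### A.4 Proofs of Proposition 4.3 and Corollary 4.4

*Proof of Proposition 4.3.* (a) The coupling in Step 3 of §A.2 uses identical latents in both models. It remains valid when they are revealed, which gives the lower bound. For the upper bound, apply Lemma A.2 to $(X,V_i)$. The conditional variance is zero, so we may take $h\asymp N^{-1/n}$.

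(b) Use the family from Step 2 of §A.2. In each environment, $u(X)$ has a density $\rho$ that does not depend on $\omega$, is bounded below, and has bounded gradient. The observations have density $\rho\circ\psi_\omega$. Neighbouring models therefore satisfy $\mathsf H^2\le CNa^2h^n$. Take $h=N^{-1/(2\beta+n)}$ and apply Lemma A.5. ∎

*Proof of Corollary 4.4.* For the first claim, the third term of (1) is $O(N^{-2\beta/n})$ exactly when it is absent or $2\beta+\Delta_i\le n$.

For the second, the middle term of (1) is $O(N^{-2\beta/n})$ exactly when $\sigma^2=O(N^{-2\beta/n})$. It is $O(N^{-2\beta/(2\beta+\Delta_i)})$ exactly when $\sigma^2=O(N^{-(n-\Delta_i)/(2\beta+\Delta_i)})$.

For the third, $\Delta_i\le n-1$ and $\sigma_N\to0$ imply that every term of (1) is $o(N^{-2\beta/(2\beta+n)})$. ∎
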